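# Approximate Strong Hyper-Markov Property of the Hyper Inverse Wishart Distribution for Non-collapsible Sets and its Application to Local Bayesian Inference

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Roverato (2002) proved that, if a graph is collapsible onto a set $B$ of vertices, then the $B$-marginal of a hyper inverse Wishart matrix is again hyper inverse Wishart and is independent of the parameter of the conditional model. We extend this theorem, with an explicit error, to every set $B$. For shape $\delta\ge 3$ and any positive definite matrix hyperparameter, the marginal lies within mean Jeffreys divergence $2f/(\delta-2)$ of a hyper inverse Wishart matrix on the marginal graph that is exactly independent of the conditional parameter. Here $f$ counts the edges missing from the boundaries of the connected components outside $B$, so that $f=0$ is collapsibility. The constant 2 is optimal. For a diagonal matrix hyperparameter and $\delta>2$, the approximation can be taken on the subgraph induced by $B$. Its error is then bounded by a sum over the paths that prevent collapsibility, and this bound is asymptotically exact as $\delta\to\infty$. The same quantity bounds the Kullback–Leibler error of updating on $B$ alone, for every sample size, on average over the prior predictive distribution.

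Key words: collapsibility, coupling, $G$-Wishart distribution, Gaussian graphical model, hyper inverse Wishart distribution, log-concavity, non-decomposable graph, strong hyper-Markov property

## 1. Introduction

Local computation in Bayesian Gaussian graphical models rests on the strong hyper-Markov property. Dawid & Lauritzen (1993) established it for the hyper inverse Wishart distribution on a decomposable graph, and Roverato (2002, lem. 1 and cor. 1) extended it to an arbitrary graph $G$. His theorem concerns a set $B$ onto which $G$ is collapsible. It states that the covariance matrix $\Sigma_{BB}$ is hyper inverse Wishart and is independent of the parameter $\theta$ of the conditional distribution of the other variables.

Collapsibility is a severe restriction. In a chordless cycle, the only non-empty proper subsets that satisfy it are the vertices and the edges. Moreover, the conclusion is false without it. Some entries of $\Sigma_{BB}^{-1}$ are then non-constant rational functions of $\theta$, so that the joint distribution of $\Sigma_{BB}$ and $\theta$ is singular with respect to the product of its marginals. An extension to other sets therefore cannot be stated in terms of total variation or mutual information.

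We ask instead how far $\Sigma_{BB}$ has to be moved for both conclusions to become true. For shape $\delta\ge3$, theorem 1 shows that a mean Jeffreys divergence of $2f/(\delta-2)$ suffices, where $f$ is the number of missing boundary edges. The bound involves neither the matrix hyperparameter $D$ nor the number of variables, and for $f=0$ it gives back Roverato's theorem. The range of $\delta$ includes the customary value 3. The main step is an inequality showing that no marginal of a hyper inverse Wishart matrix is more dispersed than an inverse Wishart matrix of the same size and shape. For diagonal $D$ and $\delta>2$, theorem 2 gives a bound that also accounts for the lengths of the paths outside $B$. Theorem 3 shows that this bound survives updating, on average over the data.

The later results on independence known to us are exact statements. They concern decomposable graphs (Letac & Massam, 2007) or characterize the Wishart distribution (Geiger & Heckerman, 2002); see also Piccioni (2000) for conjugate priors in exponential families. Much of the work on non-decomposable graphs has dealt with the normalizing constant (Atay-Kayis & Massam, 2005; Uhler *et al.*, 2018). In that setting Letac *et al.* (2017) bounded the error of an approximate ratio of constants by a sum over disjoint paths. Meng *et al.* (2014) used marginal models with filled-in boundaries for distributed likelihood estimation. We know of no earlier quantitative form of the strong hyper-Markov property for non-collapsible sets.

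Section 2 fixes the notation and section 3 collects known properties of the distribution. The main theorem is proved in section 4. Section 5 treats diagonal hyperparameters and the optimality of the bounds, and section 6 deals with updating. Section 7 discusses the remaining restrictions. The technical proofs are in the appendices.

## 2. Notation

### 2.1. Graphs and departures from collapsibility

Let $G$ be a finite undirected graph with vertex set $V$. We write $N(v)$ for the set of neighbours of $v$, $G_C$ for the subgraph induced by $C$, and $\mathrm{bd}(C)$ for the set of vertices outside $C$ with a neighbour in $C$. A path has distinct vertices, and its length $|\gamma|$ is its number of edges.

Throughout, $B$ is a non-empty subset of $V$, $A=V\setminus B$, and $A_1,\dots,A_k$ are the connected components of $G_A$. The graph is *collapsible* onto $B$ if every $\mathrm{bd}(A_j)$ is complete. Let $f_j$ be the number of unordered non-adjacent pairs in $\mathrm{bd}(A_j)$, and put
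$$f=f_1+\dots+f_k .$$
The *marginal graph* $G^*$ is obtained from $G_B$ by completing every $\mathrm{bd}(A_j)$. The added edges are called fill-in edges. Their number $f^*$ is at most $f$.

A path $(v_0,\dots,v_\ell)$ with $\ell\ge2$ is *obstructing* if $v_0$ and $v_\ell$ are non-adjacent vertices of $B$ and its other vertices lie in $A$. A path and its reversal are counted separately. Let $\mathscr O_{ua}$ be the set of obstructing paths with $(v_0,v_1)=(u,a)$, and let $\mathscr C$ be the set of pairs $(u,a)$ for which $\mathscr O_{ua}\ne\emptyset$. Collapsibility is equivalent to $f=0$, and also to $\mathscr C=\emptyset$.

*Example 1.* Let $G$ be the chordless cycle on $1,2,3,4$ and let $B=\{1,2,3\}$. Then $f=f^*=1$, the graph $G^*$ is complete, and the obstructing paths are $(1,4,3)$ and $(3,4,1)$.

### 2.2. Matrices and divergences

Let $\mathcal S(G)$ be the linear space of symmetric matrices that vanish at the non-adjacent pairs of distinct vertices, and let $M^+(G)$ be the set of its positive definite elements. We put $|S|_+=|S|$ if $S$ is positive definite and $|S|_+=0$ otherwise. The Loewner order is denoted by $\preceq$.

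For $\Sigma=\{\sigma_{uv}\}$ with inverse $K=\{k_{uv}\}$, we write $\Sigma_{PQ|U}=\Sigma_{PQ}-\Sigma_{PU}\Sigma_{UU}^{-1}\Sigma_{UQ}$. For $P,Q\subseteq V\setminus U$ this is a block of the inverse of $K_{V\setminus U,V\setminus U}$. If $v\in U$, it is therefore a function of $K_{-v}$, the matrix $K$ without row and column $v$.

For positive definite matrices of order $c$, the Kullback–Leibler and Jeffreys divergences between the corresponding centred normal distributions are
$$
\begin{aligned}
\mathrm{KL}(\Sigma_0,\Sigma_1)&=\tfrac12\{\mathrm{tr}(\Sigma_0\Sigma_1^{-1})-\log|\Sigma_0\Sigma_1^{-1}|-c\},\\
J(\Sigma_0,\Sigma_1)&=\mathrm{KL}(\Sigma_0,\Sigma_1)+\mathrm{KL}(\Sigma_1,\Sigma_0).
\end{aligned}
$$
For random symmetric matrices we use the trace covariance
$$\mathrm{tc}(Y,Y')=E\,\mathrm{tr}(YY')-\mathrm{tr}(EY\,EY').$$
The symbols $Z,Z_1,Z_2,\dots$ and $\chi^2_r$ denote independent standard normal and chi-squared variables.

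## 3. Hyper inverse Wishart distribution

Let $\delta>2$, let $D=\{d_{uv}\}$ be positive definite, and put $\nu=\delta-2$. We write $\Sigma\sim\mathrm{HIW}_G(\delta,D)$ if $K=\Sigma^{-1}$ has the $G$-Wishart density, proportional to
$$|K|_+^{\nu/2}\exp\{-\tfrac12\mathrm{tr}(KD)\},\qquad K\in\mathcal S(G).\tag{1}$$
Thus $\Sigma$ always denotes the full matrix, that is, the positive definite completion of the incomplete matrix used by Roverato (2002). For $X\sim N(0,\Sigma)$, the conditional distribution of $X_A$ given $X_B$ has parameter $(\Sigma_{AB}\Sigma_{BB}^{-1},\Sigma_{AA|B})$. This is a one-to-one function of
$$\theta=(K_{AA},K_{AB}).$$

If $G$ is collapsible onto $B$, then (Roverato, 2002, cor. 1)

**R.1** $\Sigma_{BB}\sim\mathrm{HIW}_{G_B}(\delta,D_{BB})$;

**R.2** $\Sigma_{BB}$ is independent of $\theta$.

We also need the following standard facts.

**R.3** If $C$ is complete, $\Sigma_{CC}^{-1}$ is Wishart with $\delta+|C|-1$ degrees of freedom and scale $D_{CC}^{-1}$. It is independent of the entries of $K$ outside $C\times C$.

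**R.4** Suppose that $u$ is the only neighbour of $v$. Let $\beta$ and $\tau$ be the coefficient and the residual variance in the regression of $X_v$ on $X_u$. Then $(\beta,\tau)$ is independent of the covariance matrix of $X_{V\setminus\{v\}}$, and it can be represented as
$$\tau=(d_{vv}-d_{uv}^2/d_{uu})/\chi^2_{\delta+1},\qquad \beta=d_{uv}/d_{uu}+Z(\tau/d_{uu})^{1/2}.$$

**R.5** Let $D=I$, $P\subseteq N(v)$ and $Q=\{v\}\cup(N(v)\setminus P)$. Given $K_{-v}$, the vector $K_{Pv}$ has distribution $N(0,\Sigma_{PP|Q}^{-1})$.

**R.6** If $u$ and $v$ are equal or adjacent, then $\nu E\sigma_{uv}=d_{uv}$. Moreover, $\nu\,\mathrm{cov}(k_{uv},\sigma_{uv})$ equals $-2$ in the first case and $-1$ in the second.

Results R.3 and R.4 follow from R.1, R.2 and the usual properties of the Wishart distribution. For R.5, put $N=N(v)$ and substitute
$$|K|=|K_{-v}|/\sigma_{vv},\qquad k_{vv}=1/\sigma_{vv}+K_{vN}\Sigma_{NN|v}K_{Nv}\tag{2}$$
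in (1). This gives the case $P=N$, and the general case follows by marginalization.

Result R.6 is obtained by integrating by parts in $k_{uv}$, as in Diaconis & Ylvisaker (1979). The density vanishes on the boundary of the cone. Its logarithmic derivative is $\nu\sigma_{uv}-d_{uv}$, halved when $u=v$. The required integrability follows from $|\sigma_{uv}|\le\sigma_{uu}+\sigma_{vv}$, from (2) and from R.3 for single vertices. Summing R.6 over the entries of a block gives, for every $C\subseteq V$,
$$\mathrm{tc}(K_{CC},\Sigma_{CC})=-2\dim\mathcal S(G_C)/\nu.\tag{3}$$

## 4. Marginal distribution for an arbitrary subset

We begin with the conditional distribution of $\Sigma_{BB}$ given $\theta$. For a symmetric matrix $T$ indexed by $B\times B$, define
$$\Psi(T)=-\log\int_{\mathcal S(G_B)}|L-T|_+^{\nu/2}\exp\{-\tfrac12\mathrm{tr}(LD_{BB})\}\,dL.\tag{4}$$
Let $\mu_T$ be the distribution of $(L-T)^{-1}$ when $L$ has density proportional to the integrand, and let $m(T)$ be the mean of $\mu_T$. Then $\mu_0=\mathrm{HIW}_{G_B}(\delta,D_{BB})$. For
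$$T_\theta=K_{BA}K_{AA}^{-1}K_{AB}$$
we have $\Sigma_{BB}^{-1}=K_{BB}-T_\theta$ and $|K|=|K_{AA}|\,|K_{BB}-T_\theta|$. Hence, by (1), the distribution of $\Sigma_{BB}$ given $\theta$ is $\mu_{T_\theta}$.

The next result realizes all the distributions $\mu_T$ on one probability space. It adapts to parallel sections of a cone the transport inequality for log-concave measures of Bobkov & Ledoux (2000); see also Cordero-Erausquin (2017).

**Proposition 1**

*Let $\delta>2$. The function $m$ is bounded. There is a Borel map $(T,w)\mapsto\Sigma(T,w)$, one-to-one in $w$, with $w$ in an open unit cube, that has the following properties. If $W$ is uniform on the cube, then $\Sigma(T,W)\sim\mu_T$ and, for all $T_0$ and $T_1$,*
$$\nu\,E\,\mathrm{KL}\{\Sigma(T_0,W),\Sigma(T_1,W)\}\le\Delta(T_0,T_1),\tag{5}$$
*where $\Delta(T_0,T_1)=\Psi(T_1)-\Psi(T_0)-\frac\nu2\mathrm{tr}\{(T_1-T_0)m(T_0)\}$.*

*Proof.* See appendix A.

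In particular $\Delta\ge0$. Adding (5) to the same inequality with the indices exchanged gives
$$E\,J\{\Sigma(T_0,W),\Sigma(T_1,W)\}\le\tfrac12\mathrm{tr}[(T_0-T_1)\{m(T_0)-m(T_1)\}].\tag{6}$$
From now on, $W$ is the random vector defined by $\Sigma_{BB}=\Sigma(T_\theta,W)$. It is uniform given $\theta$, and so it is independent of $\theta$.

To bound the right-hand side of (6) uniformly in $D$, we compare an arbitrary marginal with the inverse Wishart distribution.

**Lemma 1**

*Let $\Sigma\sim\mathrm{HIW}_G(\delta,D)$ with $\delta\ge3$. For every subset $C\subseteq V$ with $c\ge1$ elements,*
$$-\mathrm{tc}(\Sigma_{CC}^{-1},\Sigma_{CC})=\mathrm{tr}\{E(\Sigma_{CC})E(\Sigma_{CC}^{-1})\}-c\le\frac{c(c+1)}{\delta-2}.\tag{7}$$

*Proof.* See appendix B.

The left-hand side of (7) is the mean Jeffreys divergence between two independent copies of $\Sigma_{CC}$. By R.3, equality holds when $C$ is complete.

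We can now state the main result. Put $\bar D=\nu E\Sigma$. This matrix is positive definite and, by R.6, agrees with $D$ on the diagonal and on the edges of $G$.

**Theorem 1**

*Let $G$ be an arbitrary graph and let $\Sigma\sim\mathrm{HIW}_G(\delta,D)$, with $\delta\ge3$ and $D$ positive definite. For every non-empty $B\subseteq V$ there is a random matrix $\Sigma^*$, possibly on an enlarged probability space, such that*

(i) $\Sigma^*\sim\mathrm{HIW}_{G^*}(\delta,\bar D_{BB})$;

(ii) *$\Sigma^*$ is independent of $\theta$;*

(iii) $\displaystyle E\,J(\Sigma_{BB},\Sigma^*)\le\frac{f+f^*}{\delta-2}\le\frac{2f}{\delta-2}$.

*Proof.* Put
$$\kappa(A)=\mathrm{tc}(T_\theta,\Sigma_{BB})=\mathrm{tc}\{T_\theta,m(T_\theta)\}.$$
This is finite, because $0\preceq T_\theta\preceq K_{BB}$ and $m$ is bounded. It equals the mean of the right-hand side of (6) when $T_0$ and $T_1$ are independent copies of $T_\theta$, so $\kappa(A)\ge0$. Since $B$ is arbitrary, this defines a non-negative function $\kappa$ on all proper subsets of $V$.

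The matrix $T_\theta$ vanishes outside $\mathrm{bd}(A)\times\mathrm{bd}(A)$. If $A$ is a disjoint union of two sets with no edge between them, then $K_{AA}$ is block diagonal. Hence $\kappa$ is additive over such unions.

Fix $j$ and let $C=\mathrm{bd}(A_j)$ and $c=|C|$. If $C$ is empty, then $\kappa(A_j)=0$. Otherwise, no edge joins $A_j$ to the rest of $V\setminus C$. Additivity, non-negativity, (3) and lemma 1 then give
$$\kappa(A_j)\le\kappa(V\setminus C)=\mathrm{tc}(K_{CC}-\Sigma_{CC}^{-1},\Sigma_{CC})\le\frac{c(c+1)-2\dim\mathcal S(G_C)}{\nu}=\frac{2f_j}{\nu}.$$
Summing over $j$, we obtain
$$\mathrm{tc}\{T_\theta,m(T_\theta)\}\le 2f/\nu.\tag{8}$$

Now take $\Sigma^\circ\sim\mathrm{HIW}_{G^*}(\delta,\bar D_{BB})$, independent of $\Sigma$. Let $T^\circ$ agree with $-(\Sigma^\circ)^{-1}$ on the fill-in edges and vanish elsewhere. Since $\mathrm{tr}(L\bar D_{BB})=\mathrm{tr}(LD_{BB})$ for $L\in\mathcal S(G_B)$, the distribution of $\Sigma^\circ$ given $T^\circ$ is $\mu_{T^\circ}$. By R.6 for $G^*$,
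$$\mathrm{tc}\{T^\circ,m(T^\circ)\}=\mathrm{tc}(T^\circ,\Sigma^\circ)=2f^*/\nu.\tag{9}$$

Define $\Sigma^*=\Sigma(T^\circ,W)$. As $T^\circ$, $W$ and $\theta$ are mutually independent, (i) and (ii) hold. Applying (6) conditionally on $(\theta,T^\circ)$ and taking expectations gives
$$
\begin{aligned}
2E\,J(\Sigma_{BB},\Sigma^*)\le{}&\mathrm{tc}\{T_\theta,m(T_\theta)\}+\mathrm{tc}\{T^\circ,m(T^\circ)\}\\
&+\mathrm{tr}\{(ET_\theta-ET^\circ)(E\Sigma_{BB}-E\Sigma^\circ)\}.
\end{aligned}
$$
Both $T_\theta$ and $T^\circ$ belong to $\mathcal S(G^*)$. By R.6, the matrix $E\Sigma^\circ$ agrees with $\bar D_{BB}/\nu=E\Sigma_{BB}$ on the diagonal and on the edges of $G^*$. The last term is therefore zero, and (iii) follows from (8) and (9). ∎

If $G$ is collapsible onto $B$, then $G^*=G_B$ and (iii) forces $\Sigma^*=\Sigma_{BB}$ almost surely. Thus (i) and (ii) become R.1 and R.2.

For comparison, (3) shows that two independent draws from the distribution in (i) are at mean divergence $2\dim\mathcal S(G^*)/(\delta-2)$. Theorem 1 replaces the dimension of the model by $f$.

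*Example 2.* Let $G$ be a chordless cycle of any length and let $B$ be a proper arc with at least three vertices. Then $G^*$ is the cycle obtained by joining the ends of the arc. The error is at most $2/(\delta-2)$, whatever the size of $B$ and however close $D$ is to being singular.

## 5. Diagonal hyperparameter and optimality

### 5.1. Approximation on the induced subgraph

When $D$ is diagonal, as in the usual choice $D=I$, the fill-in edges can be dispensed with. Define
$$\alpha=\min(1,\delta/4),\qquad
\lambda=E\left(\frac{Z^2}{\chi^2_{\delta+1}}\right)^{\alpha}=\frac{\Gamma(\alpha+\frac12)\,\Gamma(\frac{\delta+1}2-\alpha)}{\Gamma(\frac12)\,\Gamma(\frac{\delta+1}2)}.$$
As a function of the exponent, this moment is strictly log-convex and symmetric about $\delta/4$, so $\lambda<1$. For $\delta\ge4$ we have $\lambda=1/(\delta-1)$, and for $\delta=3$ we have $\lambda\approx0.464$. Put
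$$\varepsilon=\frac1{2(\delta-2)}\sum_{(u,a)\in\mathscr C}\min\Big\{1,\sum_{\gamma\in\mathscr O_{ua}}\lambda^{|\gamma|-1}\Big\}.\tag{10}$$

For fixed $\Sigma$, regard the variables $X_v$ as vectors, with covariance as the inner product. Let $\Pi_U$ be the orthogonal projection onto the span of $X_U$. For $v\notin U$, define
$$\xi(v,U)=(X_v-\Pi_UX_v)/\sigma_{vv|U}^{1/2},\qquad r(v,U)=\|\Pi_{B\cup U}\,\xi(v,U)\|^2 .$$
Thus $r(v,U)\in[0,1]$ is the squared multiple correlation of $X_v$ with $X_B$ given $X_U$.

Let $P=\{a_1,\dots,a_h\}$ be disjoint from $U$, and write $U_i=U\cup\{a_1,\dots,a_{i-1}\}$. The vectors $\xi_i=\xi(a_i,U_i)$ form an orthonormal basis for the span of the residuals $X_P-\Pi_UX_P$. Let $F(P,U)$ be the Gram matrix of the vectors $\Pi_{B\cup U}\xi_i$. It is a function of the conditional covariances given $X_U$. Since $U\subseteq U_i$,
$$F(P,U)_{ii}\le r(a_i,U_i).\tag{11}$$

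**Lemma 2**

*Let $D=I$ and $\delta>2$. If $v\notin U$ and $v$ has a neighbour in $U$, then*
$$E\,r(v,U)\le E\{r(v,U)^\alpha\}\le\sum_\gamma\lambda^{|\gamma|}.$$
*The sum is over the paths in $V\setminus U$, of any length including zero, that start at $v$ and whose last vertex is their only vertex in $B$.*

*Proof.* See appendix C.

**Theorem 2**

*Let $G$ be an arbitrary graph and let $\Sigma\sim\mathrm{HIW}_G(\delta,D)$, with $\delta>2$ and $D$ diagonal. For every non-empty $B\subseteq V$, the matrix $\tilde\Sigma=\Sigma(0,W)$ has distribution $\mathrm{HIW}_{G_B}(\delta,D_{BB})$, is independent of $\theta$, and satisfies $E\,J(\Sigma_{BB},\tilde\Sigma)\le\varepsilon$.*

*Proof.* The first two assertions follow from proposition 1. By (6), it remains to show that
$$\tfrac12E\,\mathrm{tr}[T_\theta\{m(T_\theta)-m(0)\}]\le\varepsilon.\tag{12}$$
The left-hand side is unchanged when the variables are rescaled, so we take $D=I$. The distribution $\mu_0$ is then invariant under changes of sign of the variables, whence $m(0)=I/\nu$.

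From $K_{AA}\Sigma_{AB}+K_{AB}\Sigma_{BB}=0$ we get $\mathrm{tr}(T_\theta\Sigma_{BB})=-\mathrm{tr}(K_{BA}\Sigma_{AB})$. By R.6, the mean of this trace is $1/\nu$ times the number of edges between $A$ and $B$. Hence the left-hand side of (12) equals
$$\frac1{2\nu}\sum_{u\in B}\big\{|N(u)\cap A|-E(T_\theta)_{uu}\big\}.\tag{13}$$

Fix $u$, and put $P=N(u)\cap A$ and $U=\{u\}\cup(N(u)\cap B)$. We have $(T_\theta)_{uu}=K_{uP}\Sigma_{PP|B}K_{Pu}$. By R.5, the term in braces in (13) equals $E\,\mathrm{tr}(I-\Sigma_{PP|B}\Sigma_{PP|U}^{-1})$. Since $U\subseteq B$,
$$\mathrm{tr}(\Sigma_{PP|B}\Sigma_{PP|U}^{-1})=\sum_i\|\xi_i-\Pi_B\xi_i\|^2 .$$
The term in braces is thus $E\,\mathrm{tr}\,F(P,U)$, which is at most $\sum_iE\,r(a_i,U_i)$ by (11).

Each $E\,r(a_i,U_i)$ is at most 1. Lemma 2 also applies to it, because $a_i$ is adjacent to $u\in U_i$. The paths counted in that lemma avoid $U$, so they end at a vertex of $B$ that is neither $u$ nor a neighbour of $u$. Prefixing $u$ turns them into distinct members of $\mathscr O_{ua_i}$ and increases their length by one. This proves (12). ∎

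*Example 3.* For an arc $B$ in a cycle on $p$ vertices, as in example 2, $\varepsilon=\lambda^{p-|B|}/(\delta-2)$. For a square $B$ of side $h$ in a planar grid, $|\mathscr C|\le4h$, so the error per variable is at most $2/\{(\delta-2)h\}$.

### 5.2. Optimality of the bounds

Let
$$\varepsilon_0=E\inf_{\tilde K\in M^+(G_B)}J(\Sigma_{BB},\tilde K^{-1})$$
be the mean divergence of $\Sigma_{BB}$ from the model with graph $G_B$. No approximation within that model can have error below $\varepsilon_0$, even if nothing is required of its distribution or of its dependence on $\theta$. Theorem 2 gives $\varepsilon_0\le\varepsilon$.

**Proposition 2**

*In* (i)–(iii), *let $D=I$.*

(i) *For fixed $G$ and $B$, with $G$ not collapsible onto $B$, we have $\varepsilon_0/\varepsilon\to1$ as $\delta\to\infty$.*

(ii) *Let $G$ be a path of length $\ell$ and let $B$ consist of its two ends. For every fixed $\delta>2$, both $\varepsilon_0^{1/\ell}$ and $\varepsilon^{1/\ell}$ tend to $\lambda$ as $\ell\to\infty$.*

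(iii) *Let $G$ be a star and let $B$ consist of its $h$ leaves. For every fixed $\delta>2$,*
$$\liminf_{h\to\infty}\varepsilon_0/\varepsilon\ge2(\delta-2)\{E(1+Z^2/\chi^2_\delta)^{1/2}-1\}.$$
*For $\delta=3$ this lower bound is $8/\pi-2>0.54$.*

(iv) *For every $h\ge2$ and $0<\varrho<1$ there are $G$, $B$ and $D$, with $f=f^*=h(h-1)/2$, such that any matrices $\Sigma^*$ satisfying* (i) *and* (ii) *of theorem 1 obey*
$$\liminf_{\delta\to\infty}(\delta-2)E\,J(\Sigma_{BB},\Sigma^*)\ge(1+\varrho^4)f.$$

*Proof.* See appendix D.

Thus neither the leading constant nor the base $\lambda$ in (10) can be lowered. Letting $\varrho\to1$ in (iv) shows that the constant 2 in theorem 1 is optimal. The graph used for (iv) has only $h$ edges between $A$ and $B$. For general $D$, therefore, $f$ cannot be replaced by a multiple of the number of such edges.

## 6. Data distribution and local updating

Let $x$ be the $n\times|V|$ matrix of a random sample from $N(0,\Sigma)$. The posterior distribution is $\mathrm{HIW}_G(\delta+n,D+x^{\mathrm T}x)$. Theorem 1 applies to it for every data set with $n\ge1$, and gives the error $2f/(\delta+n-2)$. However, the hyperparameter on the fill-in edges may then depend on all the data.

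A fully local analysis uses only the columns $x_B$ and the graph $G_B$. The posterior hyperparameter is not diagonal, so theorem 2 does not apply to it. Nevertheless, the bound $\varepsilon$ persists on average. Let $p_T$ denote the marginal density of $x_B$ when $\Sigma_{BB}\sim\mu_T$. Then $p_0$ is the marginal likelihood of the local model, and $p_{T_\theta}$ is the true density of $x_B$ given $\theta$.

**Theorem 3**

*Under the assumptions of theorem 2, for every $n\ge1$ there is a random matrix $\tilde\Sigma_n$ that, given $x$, has distribution $\mathrm{HIW}_{G_B}(\delta+n,D_{BB}+x_B^{\mathrm T}x_B)$ and is independent of $\theta$. With expectations taken over both $\Sigma$ and $x$,*
$$E\,\mathrm{KL}(\Sigma_{BB},\tilde\Sigma_n)\le\varepsilon\qquad\text{and}\qquad E\log\{p_{T_\theta}(x_B)/p_0(x_B)\}\le n\varepsilon.$$

*Proof.* Write $T=T_\theta$. Since $\Delta(0,T)\ge0$, inequality (12) gives $E\Delta(T,0)\le\nu\varepsilon$. The densities $p_T$ and $p_0$ are mixtures over the same uniform vector $W$. Joint convexity of relative entropy and (5) therefore give
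$$E[\log\{p_T(x_B)/p_0(x_B)\}\mid\theta]\le n\Delta(T,0)/\nu.\tag{14}$$
This proves the second inequality.

Apply proposition 1 with the posterior hyperparameters, and mark the resulting objects by a subscript $x$. Define $W_x$ by $\Sigma_{BB}=\Sigma_x(T,W_x)$, and put $\tilde\Sigma_n=\Sigma_x(0,W_x)$. The vector $W_x$ is uniform given $(x,\theta)$. Hence $\tilde\Sigma_n$ has the stated conditional distribution and independence, and
$$(\nu+n)E\{\mathrm{KL}(\Sigma_{BB},\tilde\Sigma_n)\mid x,\theta\}\le\Delta_x(T,0).\tag{15}$$

By (4),
$$p_T(x_B)=(2\pi)^{-n|B|/2}\exp\{\Psi(T)-\Psi_x(T)+\tfrac12\mathrm{tr}(Tx_B^{\mathrm T}x_B)\}.$$
Using this also with $0$ in place of $T$, we find
$$\Delta_x(T,0)=\Psi(0)-\Psi(T)+\log\frac{p_T(x_B)}{p_0(x_B)}-\frac12\mathrm{tr}(Tx_B^{\mathrm T}x_B)+\frac{\nu+n}2\mathrm{tr}\{Tm_x(T)\}.$$
Given $\theta$, the matrix $x_B^{\mathrm T}x_B$ has mean $n\,m(T)$, and $m_x(T)=E(\Sigma_{BB}\mid x,\theta)$ has mean $m(T)$. Together with (14), this gives
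$$E\{\Delta_x(T,0)\mid\theta\}\le(1+n/\nu)\Delta(T,0).$$
Substituting in (15) yields $E\,\mathrm{KL}(\Sigma_{BB},\tilde\Sigma_n)\le E\Delta(T,0)/\nu\le\varepsilon$. ∎

## 7. Discussion

Roverato's theorem is the case of zero error in inequalities that hold for every subset of every graph. For general $D$ the error is governed by the missing boundary edges, and for diagonal $D$ by the obstructing paths.

Some restrictions remain. The coupling needs $\delta>2$. Lemma 1 uses up one further unit of the shape, so non-diagonal $D$ with $2<\delta<3$ is not covered by our explicit bounds. We have no general closed form for the entries of $\bar D$ on the fill-in edges, although they vanish when $D$ is diagonal. Theorem 3 is a statement about the average data set. Finally, a pair of vertices lying in several boundaries is counted several times in $f$, and we do not know whether $f$ can always be replaced by $f^*$.

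## References

Aizenman, M. & Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* **157**, 245–278.

Atay-Kayis, A. & Massam, H. (2005). A Monte Carlo method for computing the marginal likelihood in nondecomposable Gaussian graphical models. *Biometrika* **92**, 317–335.

Bobkov, S. G. & Ledoux, M. (2000). From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* **10**, 1028–1052.

Cordero-Erausquin, D. (2017). Transport inequalities for log-concave measures, quantitative forms, and applications. *Canad. J. Math.* **69**, 481–501.

Dawid, A. P. & Lauritzen, S. L. (1993). Hyper Markov laws in the statistical analysis of decomposable graphical models. *Ann. Statist.* **21**, 1272–1317.

Diaconis, P. & Ylvisaker, D. (1979). Conjugate priors for exponential families. *Ann. Statist.* **7**, 269–281.

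Fisher, M. E. (1967). Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.* **162**, 480–485.

Geiger, D. & Heckerman, D. (2002). Parameter priors for directed acyclic graphical models and the characterization of several probability distributions. *Ann. Statist.* **30**, 1412–1440.

Knothe, H. (1957). Contributions to the theory of convex bodies. *Michigan Math. J.* **4**, 39–52.

Letac, G. & Massam, H. (2007). Wishart distributions for decomposable graphs. *Ann. Statist.* **35**, 1278–1323.

Letac, G., Massam, H. & Mohammadi, R. (2017). An approximation to the ratio of prior normalizing constants for the G-Wishart. arXiv:1706.04416.

Meng, Z., Wei, D., Wiesel, A. & Hero, A. O. (2014). Marginal likelihoods for distributed parameter estimation of Gaussian graphical models. *IEEE Trans. Signal Process.* **62**, 5425–5438.

Piccioni, M. (2000). Independence structure of natural conjugate densities to exponential families and the Gibbs' sampler. *Scand. J. Statist.* **27**, 111–127.

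Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34**, 335–343.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Ann. Math. Statist.* **23**, 470–472.

Roverato, A. (2002). Hyper inverse Wishart distribution for non-decomposable graphs and its application to Bayesian inference for Gaussian graphical models. *Scand. J. Statist.* **29**, 391–411.

Uhler, C., Lenkoski, A. & Richards, D. (2018). Exact formulas for the normalizing constants of Wishart distributions for graphical models. *Ann. Statist.* **46**, 90–118.

Weitz, D. (2006). Counting independent sets up to the tree threshold. In *Proceedings of the 38th ACM Symposium on Theory of Computing*, 140–149.

## Appendix

### A. Shifted distributions and their coupling

We use the theorem of Prékopa (1973): integrating a jointly log-concave function over some of its variables leaves a log-concave function of the others. We first compute a derivative, in a form general enough for appendix B.

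**Lemma 3**

*Let $H$ be a graph whose vertex set is partitioned into $C$ and a possibly empty set $R$. Let $\omega\ge0$, $\eta>0$, and let $D$ be positive definite. For symmetric $T$ indexed by $C\times C$ and extended by zeros, put*
$$g_T(L)=|L_{RR}|^\omega|L-T|^{\eta/2}\exp\{-\tfrac12\mathrm{tr}(LD)\},\qquad L\in\mathcal S(H),$$
*if $L-T$ is positive definite, and $g_T(L)=0$ otherwise. Let $\psi(T)=\int g_T$, and let $m(T)$ be the mean of $\{(L-T)^{-1}\}_{CC}$ under the density $g_T/\psi(T)$. Then $0<\psi<\infty$ and $\eta\,m(T)_{uu}=d_{uu}$ for $u\in C$. In particular, $m$ is bounded. Furthermore, $\psi$ is continuously differentiable, with*
$$\nabla\log\psi(T)=-\tfrac\eta2\,m(T).$$

*Proof.* The integral is positive because the diagonal of $L$ is free. Since $D$ is positive definite, $g_T(L)\le c_1e^{-c_2\|L\|}$ for some positive constants, locally uniformly in $T$. Thus $\psi$ is finite and continuous.

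For $u\in C$, fix all entries of $L$ except $l_{uu}$. Then $t=1/\{(L-T)^{-1}\}_{uu}$ differs from $l_{uu}$ by a constant, and it has density proportional to $t^{\eta/2}e^{-d_{uu}t/2}$ on $t>0$. Hence $E(1/t)=d_{uu}/\eta$.

Write $Y_T=g_T\{(L-T)^{-1}\}_{CC}$, taken as zero where $g_T=0$. If $T_i\to T$, then $Y_{T_i}\to Y_T$ outside the null set where $|L-T|=0$. The entries of $Y_{T_i}$ are bounded in absolute value by $\mathrm{tr}\,Y_{T_i}$, and
$$\int\mathrm{tr}\,Y_{T_i}=\psi(T_i)\,\mathrm{tr}(D_{CC})/\eta\longrightarrow\int\mathrm{tr}\,Y_T .$$
By the generalized dominated convergence theorem, $\int Y_T=\psi(T)m(T)$ is continuous in $T$.

For fixed $L$ and $T'$, the function $t\mapsto g_{T+tT'}(L)$ is continuous, piecewise monotone, and smooth outside finitely many points. It is therefore locally absolutely continuous, with derivative $-\frac\eta2\mathrm{tr}(T'Y_{T+tT'})$. Integrating in $t$ and $L$ and applying Fubini's theorem gives the stated gradient. ∎

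*Proof of proposition 1.* Use lemma 3 with $H=G_B$, $R=\emptyset$ and $\eta=\nu$. It shows that $m$ is bounded and that $\nabla\Psi=\frac\nu2m$.

Order the free coordinates of $\mathcal S(G_B)$, and let $w\mapsto L(T,w)$ be the map of Rosenblatt (1952) and Knothe (1957) for the density $g_T/\psi(T)$. Its $i$th coordinate $L_i(T,w)$ is the $w_i$-quantile of the conditional distribution of that coordinate given the preceding ones. The map is one-to-one, and it is jointly Borel in $w$, $T$ and $D$. Put
$$\Sigma(T,w)=\{L(T,w)-T\}^{-1},$$
so that $\Sigma(T,W)\sim\mu_T$.

The function $g_T$ is log-concave and is positive on an open convex set. By Prékopa's theorem, each of the conditional densities above is positive and continuous on an open interval. Hence $L_i$ is continuously differentiable and increasing in $w_i$, and
$$\prod_i\frac{\partial L_i(T,w)}{\partial w_i}=\frac{\psi(T)}{g_T\{L(T,w)\}}.\tag{16}$$

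For $0\le t\le1$ put
$$T_t=(1-t)T_0+tT_1,\qquad L^t=(1-t)L(T_0,w)+tL(T_1,w),\qquad S_t=L^t-T_t .$$
Then $S_t=(1-t)S_0+tS_1$. The coordinate $L_i^t$ depends only on $w_1,\dots,w_i$ and increases in $w_i$. Changing variables one coordinate at a time, starting from the last, gives
$$\psi(T_t)\ge\int g_{T_t}(L^t)\prod_i\frac{\partial L_i^t}{\partial w_i}\,dw .$$
Apply the weighted arithmetic–geometric mean inequality to each derivative and use (16). The exponential factors cancel, leaving
$$\psi(T_t)\ge\psi(T_0)^{1-t}\psi(T_1)^t\int\left(\frac{|S_t|}{|S_0|^{1-t}|S_1|^t}\right)^{\nu/2}dw .$$
By Jensen's inequality,
$$(1-t)\Psi(T_0)+t\Psi(T_1)-\Psi(T_t)\ge\frac\nu2\int\{\log|S_t|-(1-t)\log|S_0|-t\log|S_1|\}\,dw .$$
The integrand is non-negative. Divide by $t$ and let $t\downarrow0$. The left-hand side tends to $\Delta(T_0,T_1)$, and the integrand tends to $2\,\mathrm{KL}(S_0^{-1},S_1^{-1})$. Fatou's lemma gives (5). ∎

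### B. Proof of lemma 1

Suppose first that $\nu>1$. Put $R=V\setminus C$ and $S=\Sigma_{CC}^{-1}$. Let $y\in\mathbb R^C$ be independent of $K$, with density proportional to $(1-\|y\|^2)^{(\nu-1)/2}$ on the unit ball. The vector $y$ is spherically symmetric, and $\|y\|^2$ has a beta distribution with parameters $c/2$ and $(\nu+1)/2$. Hence
$$E(yy^{\mathrm T})=\frac{I}{c+\nu+1},\qquad E\frac{yy^{\mathrm T}}{1-\|y\|^2}=\frac I{\nu-1}.\tag{17}$$

Put $z=S^{1/2}y$. Given $K$, its density is a constant multiple of $|S|^{-\nu/2}|S-zz^{\mathrm T}|_+^{(\nu-1)/2}$, where the constant does not depend on $K$. Extend $zz^{\mathrm T}$ by zeros. Then $|K|=|K_{RR}||S|$ and $|K-zz^{\mathrm T}|=|K_{RR}||S-zz^{\mathrm T}|$. The joint density of $(K,z)$ is therefore proportional to
$$|K_{RR}|^{1/2}\,|K-zz^{\mathrm T}|_+^{(\nu-1)/2}\exp\{-\tfrac12\mathrm{tr}(KD)\}.$$

This is the function $g_T(K)$ of lemma 3, with $H=G$, $\omega=1/2$, $\eta=\nu-1$ and $T=zz^{\mathrm T}$. In the rest of this proof, $\psi$ and $m$ refer to that choice. Thus
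$$m(zz^{\mathrm T})=E\{(S-zz^{\mathrm T})^{-1}\mid z\}.$$

The function $g_T(K)$ is jointly log-concave in $(K,T)$, where $T$ ranges over all symmetric matrices indexed by $C\times C$. By Prékopa's theorem, $-\log\psi$ is convex. Its gradient is monotone, so by lemma 3
$$\mathrm{tr}[(T-T')\{m(T)-m(T')\}]\ge0 .$$
Taking $T$ and $T'$ to be independent copies of $zz^{\mathrm T}$, we obtain
$$\mathrm{tr}\{E(zz^{\mathrm T})\,E\,m(zz^{\mathrm T})\}\le E\{z^{\mathrm T}m(zz^{\mathrm T})z\}.\tag{18}$$

The three expectations in (18) can be computed. We have
$$(S-zz^{\mathrm T})^{-1}=S^{-1/2}\Big(I+\frac{yy^{\mathrm T}}{1-\|y\|^2}\Big)S^{-1/2},$$
so that, by (17),
$$E(zz^{\mathrm T})=\frac{ES}{c+\nu+1},\qquad E\,m(zz^{\mathrm T})=\frac{\nu}{\nu-1}E\Sigma_{CC},$$
$$E\{z^{\mathrm T}m(zz^{\mathrm T})z\}=E\frac{\|y\|^2}{1-\|y\|^2}=\frac c{\nu-1}.$$
Hence (18) reads $\mathrm{tr}(ES\,E\Sigma_{CC})\le c(c+\nu+1)/\nu$, which is (7).

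Finally, $\mathrm{tr}(ES\,E\Sigma_{CC})$ is the mean of a non-negative function of two independent copies of $K$. The normalized density (1) is pointwise continuous in $\nu$. The case $\nu=1$ therefore follows from Fatou's lemma as $\nu\downarrow1$. ∎

### C. Proof of lemma 2

Bounds on correlations by self-avoiding paths go back to Fisher (1967). The successive conditioning on neighbours used below resembles that of Weitz (2006), and the use of a fractional moment follows Aizenman & Molchanov (1993).

The first inequality holds because $0\le r\le1$ and $\alpha\le1$. We prove the second by induction on $|V\setminus U|$. If $v\in B$, both sides equal 1. Otherwise put
$$U'=U\cup\{v\},\qquad P=N(v)\setminus U,\qquad Q=B\setminus U .$$
If $P$ or $Q$ is empty, then $r(v,U)=0$. These cases include the start of the induction.

In the remaining case, let $\beta=\Sigma_{Qv|U}/\sigma_{vv|U}$. Partitioned inversion of $K_{V\setminus U,V\setminus U}$ gives $\beta=-\Sigma_{QP|U'}K_{Pv}$. Let $u\in U$ be a neighbour of $v$. Since conditioning reduces covariance matrices,
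$$r(v,U)=\sigma_{vv|U}\,\beta^{\mathrm T}\Sigma_{QQ|U}^{-1}\beta\le\sigma_{vv|u}\,q,\qquad\text{where } q=\beta^{\mathrm T}\Sigma_{QQ|U'}^{-1}\beta .$$
The variable $q$ involves no entry of $K$ in $\{u,v\}\times\{u,v\}$. By R.3 it is independent of $\sigma_{vv|u}$, which is distributed as $1/\chi^2_{\delta+1}$. Hence
$$E\{r(v,U)^\alpha\}\le E\{(\chi^2_{\delta+1})^{-\alpha}\}\,E(q^\alpha).\tag{19}$$

Let $F=F(P,U')$, with associated sets $U_i'$ and orthonormal vectors $\xi_i$. Define the vector $z$ by
$$\sum_{a\in P}k_{av}(X_a-\Pi_{U'}X_a)=\sum_iz_i\xi_i .$$
Then $q$ is the squared norm of the image of this sum under $\Pi_{B\cup U'}$, so $q=z^{\mathrm T}Fz$.

Condition on $K_{-v}$, which fixes $F$. Since $\{v\}\cup(N(v)\setminus P)\subseteq U'$, result R.5 shows that $K_{Pv}$ is centred normal with covariance matrix $\preceq\Sigma_{PP|U'}^{-1}$. Equivalently, $z$ is centred normal with covariance matrix $\Omega\preceq I$. Thus $q$ is conditionally distributed as $\sum_i\phi_iZ_i^2$, where the $\phi_i$ are the eigenvalues of $F^{1/2}\Omega F^{1/2}\preceq F$. The function $t^\alpha$ is subadditive, increasing and concave. Using these three properties in turn,
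$$E(q^\alpha\mid K_{-v})\le E|Z|^{2\alpha}\sum_i\phi_i^\alpha\le E|Z|^{2\alpha}\,\mathrm{tr}(F^\alpha)\le E|Z|^{2\alpha}\sum_iF_{ii}^\alpha .$$

Combining this with (11) and (19) gives
$$E\{r(v,U)^\alpha\}\le\lambda\sum_iE\{r(a_i,U_i')^\alpha\}.$$
Each $a_i$ is adjacent to $v\in U_i'$, so the induction hypothesis applies. Prefixing $v$ to the resulting paths gives distinct paths of the required kind, each longer by one edge. ∎

### D. Proof of proposition 2

Write $S=\Sigma_{BB}^{-1}=\{s_{uv}\}$. We use two lower bounds. For positive definite $\tilde K$, let
$$\zeta^2=\|S\|^{-2}\sum(s_{uv}-\tilde k_{uv})^2 ,$$
where $\|S\|$ is the operator norm and the sum is over ordered non-adjacent pairs of distinct vertices of $B$. If $t_i$ are the eigenvalues of $S^{-1/2}\tilde KS^{-1/2}$, then $J(\Sigma_{BB},\tilde K^{-1})=\frac12\sum_i(t_i-1)^2/t_i$. With $\zeta_1^2=\sum_i(t_i-1)^2$ we have $t_i\le1+\zeta_1$ and $\zeta_1\ge\zeta$. Hence
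$$J(\Sigma_{BB},\tilde K^{-1})\ge\frac{\zeta^2}{2(1+\zeta)}.\tag{20}$$
If $G_B$ has no edges, minimizing over each diagonal entry of $\tilde K$ gives
$$\varepsilon_0=\sum_{u\in B}E\{(\sigma_{uu}s_{uu})^{1/2}-1\}.\tag{21}$$

(i) Let $\ell$ be the least length of an obstructing path, and let $n_\ell$ be the number of obstructing paths of that length. By (10), $\nu^\ell\varepsilon\to n_\ell/2$.

The matrix $Y=\nu^{1/2}(K/\nu-I)$ has density proportional to
$$\exp\big[\tfrac\nu2\{\log|I+\nu^{-1/2}Y|_+-\nu^{-1/2}\mathrm{tr}\,Y\}\big].$$
This function tends to $\exp(-\mathrm{tr}\,Y^2/4)$, and it is bounded by $c_1e^{-c_2\|Y\|}$ for $\nu\ge1$. Thus $Y$ converges in distribution, and its entries on the edges converge to independent standard normal variables. In particular, $\|S\|/\nu\to1$ in probability.

For distinct non-adjacent $u,v\in B$, the Neumann series gives
$$\frac{s_{uv}}\nu=-\frac1\nu Y_{uA}(I+\nu^{-1/2}Y_{AA})^{-1}Y_{Av}=\nu^{-\ell/2}\Big\{(-1)^{\ell-1}\sum_\gamma y_\gamma+o_P(1)\Big\}.$$
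Here $\gamma$ ranges over the obstructing paths of length $\ell$ from $u$ to $v$, and $y_\gamma$ is the product of the entries of $Y$ along $\gamma$. Indeed, by the minimality of $\ell$, no shorter walk from $u$ to $v$ through $A$ exists, and a walk of length $\ell$ cannot repeat a vertex.

For fixed $(u,v)$, distinct paths have distinct edge sets, so the limiting products are orthonormal. For $\tilde K\in M^+(G_B)$, the quantity $\zeta$ does not depend on $\tilde K$, and $\nu^\ell\zeta^2$ converges in distribution to a variable with mean $n_\ell$. By (20) and Fatou's lemma, $\liminf\nu^\ell\varepsilon_0\ge n_\ell/2$. Since $\varepsilon_0\le\varepsilon$, the result follows.

(ii) Here $\varepsilon=\lambda^{\ell-1}/\nu$. Number the vertices $0,\dots,\ell$ and let $\rho$ be the correlation of $X_0$ and $X_\ell$. By (21),
$$\varepsilon_0=2E\{(1-\rho^2)^{-1/2}-1\}\ge E\rho^2.$$
Put $\tau_0=\sigma_{00}$, and let $(\beta_j,\tau_j)$ describe the regression of $X_j$ on $X_{j-1}$. By R.1 and R.4, these pairs are independent and identically distributed, are independent of $\tau_0$, and satisfy $E|\beta_j|^{2\alpha}=\lambda$. With $H_j=\sum_{i=1}^j\log\beta_i^2$,
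$$\rho^{-2}=\sum_{j=0}^\ell(\tau_j/\tau_0)e^{-H_j}.$$

Change the distribution of each pair by the density $|\beta_j|^{2\alpha}/\lambda$, and write $\tilde E$ for the new expectation. Then $b=\tilde E\log\beta_1^2$ is the derivative of $\log E|\beta_1|^{2t}$ at $t=\alpha$. Thus $b=0$ if $\delta\le4$, whereas $b<0$ and $\alpha=1$ if $\delta>4$. In both cases $b\le0$ and $(1-\alpha)b=0$.

Under the new distribution, $\log\beta_j^2$ and $\log\tau_j$ are integrable. By the strong law of large numbers, $\max_{j\le\ell}|H_j-jb|$ and $\max_{j\le\ell}|\log\tau_j|$ are $o(\ell)$ almost surely. Hence $\log\rho^2=\ell b+o(\ell)$, and so $\log(\rho^2e^{-\alpha H_\ell})=o(\ell)$. It follows that
$$E\rho^2=\lambda^\ell\,\tilde E(\rho^2e^{-\alpha H_\ell})\ge\lambda^\ell e^{-o(\ell)} .$$
Together with $\varepsilon_0\le\varepsilon$, this proves (ii).

(iii) Let $\sigma=1/\chi^2_\delta$ be the variance at the centre of the star. By R.1 and R.4, after a rescaling of the variables, $\Sigma_{BB}$ is the identity plus the matrix $\{\sigma Z_uZ_v\}$. Therefore
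$$\sigma_{uu}s_{uu}=(1+\sigma Z_u^2)\Big(1-\frac{\sigma Z_u^2}{1+\sigma\sum_{v\in B}Z_v^2}\Big),$$
which tends to $1+\sigma Z_u^2$ as $h\to\infty$. The inequality follows from (21), symmetry, Fatou's lemma and $\varepsilon\le h/(2\nu)$. Since $(1+\sigma Z_u^2)^{-1}$ has a beta distribution with parameters $\delta/2$ and $1/2$,
$$E(1+\sigma Z_u^2)^{1/2}=\Gamma(\tfrac{\delta-1}2)\Gamma(\tfrac{\delta+1}2)/\Gamma(\tfrac\delta2)^2 .$$
This equals $4/\pi$ for $\delta=3$.

(iv) Let $A=\{a_1,\dots,a_h\}$ be complete, and let $B=\{u_1,\dots,u_h\}$, with $u_i$ adjacent only to $a_i$. Let $D$ have unit diagonal, entries $\varrho$ at the pairs $\{u_i,a_i\}$, and zeros elsewhere. Then $G^*$ is complete and $f=f^*=h(h-1)/2$.

By R.3 and R.4, for $i\ne j$,
$$\sigma_{u_iu_j}=\beta_i\beta_j\sigma_{a_ia_j},\qquad\sigma_{u_iu_i}=\beta_i^2\sigma_{a_ia_i}+\tau_i ,$$
where the pairs $(\beta_i,\tau_i)$ are jointly independent of the inverse Wishart matrix $\Sigma_{AA}$. Hence $\bar D_{BB}=I$. As $\delta\to\infty$, we have $\beta_i\to\varrho$ in probability and $\nu\Sigma_{BB}=I+O_P(\nu^{-1/2})$. The variables $\nu^{3/2}\sigma_{a_ia_j}$, $i<j$, converge to independent standard normal variables. Inverting $\nu\Sigma_{BB}$, we find that the variables $\nu^{-1/2}s_{u_iu_j}$, $i<j$, converge to independent $N(0,\varrho^4)$ variables.

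These entries of $S$ are entries of $-T_\theta$, so they are independent of $\tilde K=(\Sigma^*)^{-1}$. The corresponding entries of the Wishart matrix $\tilde K$, divided by $\nu^{1/2}$, converge to independent standard normal variables. Thus $\nu\zeta^2$ converges in distribution to a variable with mean $2f(1+\varrho^4)$. Inequality (20) and Fatou's lemma complete the proof. ∎
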